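\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\bar\tau}

\title{On the control time of the delayed Hegselmann--Krause model\\ with a short-range leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hegselmann--Krause model in $\RR^d$ with a controlled leader and bounded time delays, pointwise or distributed. We prove that the leader can bring the group to any prescribed opinion as soon as its influence is positive at short distances. The delays may be large, and the leader's range, strength and speed may be small. If the initial opinions are within distance $R\ge1$ of the target, exponential convergence sets in after a time at most $CR^d$, with $C$ independent of the number of agents. If the leader's influence function is $O(s^{-\beta})$ with $\beta>d+1$, for instance compactly supported, the order $R^d$ is optimal in the worst case over all populations.
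\end{abstract}

\section{Introduction}

A basic question about multi-agent systems is how much a single individual can do to organize a large group. In opinion formation it is naturally posed for the Hegselmann--Krause model \cite{HK}, where agents listen only to opinions close to their own and may therefore split into clusters. Wongkaew, Caponigro and Borz\`i \cite{WCB} added a controlled leader, heard at every distance, and showed that it can produce any consensus. Dietrich, Martin and Jungers \cite{DMJ1,DMJ2} treated leaders of bounded range, for scalar opinions and without delay. In discrete time, Kurz \cite{K} studied how strategic agents can shorten the convergence time.

Time delays were brought into the control problem by Paolucci and Pignotti \cite{PP}. Their controllability results \cite[Theorems 3.3 and 5.3]{PP} require an everywhere positive leader influence, a sufficiently strong leader, and a delay which is small in terms of the initial data. Consensus results with no restriction on the size of the delay are now available in many settings, see \cite{H,CP,CCP,CCP2}. The closest result to ours is due to Cicolani, Ouahab and Pignotti \cite[Theorem 4.12]{COP}, who obtain controllability for arbitrary constant, pair-dependent delays. Their leader goes to the target and waits there. As they point out in \cite[Remark 4.13]{COP}, the argument needs the leader's influence to be positive everywhere.

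Here we remove this assumption, in every dimension, and we find the order of the time needed by a short-range leader.

Let $x_0(t)\in\RR^d$ be the opinion of the leader and $x_1(t),\dots,x_N(t)\in\RR^d$ those of the followers. For $t\ge0$ we consider
\begin{equation}\label{model}
\begin{aligned}
\dot x_0(t)&=u(t),\\
\dot x_i(t)&=\frac1N\sum_{j\ne 0,i}\int a(|x_j(s)-x_i(t)|)\,(x_j(s)-x_i(t))\,d\nu_{ij}^t(s)\\
&\qquad+\gamma\int\phi(|x_0(s)-x_i(t)|)\,(x_0(s)-x_i(t))\,d\nu_{i0}^t(s),
\end{aligned}
\end{equation}
with continuous initial data on $[-\bt,0]$. Here $\gamma>0$, $\bt\ge0$, and the $\nu_{ij}^t$ are probability measures on $[t-\bt,t]$ depending measurably on $t$. Dirac masses at $t-\tau(t)$ give the pointwise model of \cite{PP}, and normalized densities on $[t-\tau(t),t]$ give the distributed one. The functions $a,\phi:[0,+\infty)\to[0,1]$ are continuous, with
$$
a=0\ \text{ on }[r,+\infty)\ \text{ for some }r>0,\qquad \phi(0)=1 .
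$$
We fix $\rho\in(0,1]$ such that $\phi\ge1/2$ on $[0,\rho]$. No monotonicity is assumed, and $\phi$ may have compact support.

Solutions are absolutely continuous for $t\ge0$. They exist globally, and are unique if $a$ and $\phi$ are locally Lipschitz (see \cite{HL}). Our estimates hold along every solution, so uniqueness is not needed.

\begin{Definition}
Fix $M>0$. A measurable control $u$ is \textbf{admissible} if $\|u\|_{L^\infty}\le M$.
\end{Definition}

\begin{Definition}
A control \textbf{gathers} the system at $\bar x\in\RR^d$ \textbf{in time} $T$ if
$$
\max_{0\le i\le N}|x_i(t)-\bar x|\le e^{-\omega(t-T)}\quad\text{for all }t\ge T,\qquad\text{where }\ \omega:=\frac{\ln(1+\gamma/4)}{2\bt+1}.
$$
\end{Definition}

Suppose that the initial data satisfy, for some $R\ge1$,
\begin{equation}\label{data}
|x_i(s)-\bar x|\le R,\qquad s\in[-\bt,0],\quad i=0,\dots,N.
\end{equation}
Our main result, Theorem \ref{main}, states that, with no further assumption, an admissible control gathers the system at $\bar x$ in time $CR^d$, where $C$ does not depend on $N$ or $R$. Theorem \ref{lower} shows that the order $R^d$ is optimal among bounds uniform in $N$ when $\phi(s)=O(s^{-\beta})$ with $\beta>d+1$. We do not optimize the constants.

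The difficulty for $d\ge2$ is that a short-range leader acts on a small part of the boundary of the group. Followers can move around it, and those it has attracted can be pulled back when it leaves. We therefore record its progress by half-spaces, which the group cannot leave again. The invariance of half-spaces is well known, see \cite{CP} and \cite[Lemma 2.1]{COP}. Collecting the followers by a moving leader before the final convergence is in the spirit of \cite{DMJ1,DMJ2}.

In Section \ref{sec2} we obtain consensus at $\bar x$ by an open-loop control, in time $CR^{d+1}$. Section \ref{sec3} bounds the displacement of the followers and the time needed to empty a cap of a ball. In Section \ref{sec4} these estimates are combined to reach the time $CR^d$. Section \ref{sec5} contains the lower bound.

\section{Consensus behavior}\label{sec2}

By translation we take $\bar x=0$ in all proofs. The letters $C,c$ denote positive constants depending only on $d,r,\gamma,\rho,\bt,M$. Balls $B(o,\varrho)$ are closed and $B_\varrho:=B(0,\varrho)$. We set
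$$
n:=d-1,\qquad \Delta:=2\bt+1,\qquad \eta:=\frac{\gamma}{4+\gamma}.
$$
The leader will always either rest or move along a segment at speed $M$.

By \eqref{model}, $\dot x_i(t)$ is a combination with nonnegative weights of vectors $\xi-x_i(t)$, where $\xi$ is an opinion held during $[t-\bt,t]$. We use the following two facts throughout.
\begin{itemize}
\item Each follower has weight at most $1/N$, carried by opinions within distance $r$ of $x_i(t)$. The total weight of the followers is denoted by $\alpha_i(t)\le1$.
\item The leader has weight $\lambda_i(t)\le\gamma$. Moreover $\lambda_i(t)\ge\gamma/2$ if $|x_0(s)-x_i(t)|\le\rho$ for all $s\in[t-\bt,t]$.
\end{itemize}

We begin with a standard maximum principle.

\begin{Lemma}\label{max}
Let $z_i$, $i\in I$, be finitely many continuous functions on $[t_0-\bt,t_1]$, absolutely continuous on $[t_0,t_1]$, with $z_i\le b$ on $[t_0-\bt,t_0]$. Let $v\ge0$. Assume that, for a.e.\ $t\ge t_0$, we have $\dot z_i(t)\le v$ whenever $z_i(t)>b$ and $z_i(t)\ge z_j(s)$ for all $j\in I$, $s\in[t-\bt,t]$. Then $z_i(t)\le b+v(t-t_0)$ on $[t_0,t_1]$.
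\end{Lemma}
\begin{proof}
The function $Z(t):=\max\{b,\max_i\max_{s\le t}z_i(s)\}$ is absolutely continuous. At a.e.\ $t$ with $\dot Z(t)>0$ we have $Z(t)=z_i(t)>b$ for some $i$. Since $Z-z_i$ has a minimum at $t$, we get $\dot Z(t)=\dot z_i(t)\le v$.
\end{proof}

A closed convex set is \emph{confining} at time $t$ if it contains $x_i(s)$ for all $i=0,\dots,N$ and $s\in[t-\bt,t]$. Lemma \ref{max}, with $z_i=\langle x_i,e\rangle$ and $v=0$, shows that \emph{a confining set remains confining as long as the leader stays in it}.

\begin{Lemma}\label{small}
Let $g(x)=b-\langle x,e\rangle$ with $|e|=1$, and let $h>0$. Suppose that during a time interval of length $\Delta$ all agents lie in a set $K\subset\{g\ge0\}$, and that the leader rests at a point $p$ with
$$
g(p)\ge h,\qquad K\cap\{g\le h\}\subset B(p,\rho).
$$
Then $\{g\ge\eta h\}$ is confining at the end of the interval.
\end{Lemma}
\begin{proof}
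Write $g_i=g(x_i)$. In the last $\bt+1$ units of time, whenever $g_i\le\eta h$,
$$
\dot g_i\ge-g_i+\frac\gamma2(h-g_i)\ge\Big(\frac\gamma2-\Big(1+\frac\gamma2\Big)\eta\Big)h=\eta h .
$$
Hence $g_i\ge\eta h$ during the last $\bt$ units of time.
\end{proof}

\begin{Lemma}\label{ball}
Let $c_1:=\eta\rho^2/32$, $|e|=1$ and $\varrho\ge\rho/2$. Suppose that $B(o,\varrho)$ is confining at time $t_0$. Suppose also that during $[t_0,t_1]$ the leader stays in $B(o,\varrho-\rho/4)$ and rests for a time $\Delta$ within distance $3\rho/4$ of $o+\varrho e$. Then $\{\langle x-o,e\rangle\le\varrho-c_1/\varrho\}$ is confining at time $t_1$.
\end{Lemma}
\begin{proof}
Take $g(x)=\varrho-\langle x-o,e\rangle$ and $h=\rho^2/(32\varrho)\le\rho/4$. If $x\in B(o,\varrho)$ and $g(x)\le h$, then $|x-o-\varrho e|^2\le2\varrho h=(\rho/4)^2$. So Lemma \ref{small} applies during the rest, and the leader stays in the resulting half-space up to time $t_1$.
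\end{proof}

These lemmas already give global controllability.

\begin{Theorem}\label{open}
Assume \eqref{data}. There is an admissible control which gathers the system at $\bar x$ in time $CR^{d+1}$, and in time $CR$ if $d=1$. It depends only on $x_0(0)-\bar x$, $R$, $d$, $\gamma$, $\rho$, $\bt$ and $M$.
\end{Theorem}
\begin{proof}
We first make $B_{\rho/2}$ confining.

Let $d=1$. If $[-R,\varrho]$ is confining and $\varrho>\rho/2$, the leader rests at $\varrho-\rho/2$ for a time $\Delta$. By Lemma \ref{small} with $h=\rho/2$, the right endpoint decreases by $\eta\rho/2$. Thus $[-R,\rho/2]$ becomes confining within a time $CR$. The left endpoint is then treated in the same way.

Let $d\ge2$, and let $B_\varrho$ be confining, with $\rho/2<\varrho\le R$. Choose a maximal $\rho/2$-separated subset of the sphere of radius $\varrho-\rho/4$. It has at most $CR^n$ points, and joining those at distance at most $\rho$ gives a connected graph. Following a spanning tree, the leader visits all the points, resting for a time $\Delta$ at each, within a time $CR^n$. Lemma \ref{ball} applies to every $e$, so $B_{\varrho-c_1/\varrho}$ becomes confining. At most $CR^2$ such passes are needed.

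Finally the leader goes to $0$ and stays there. If $B_\varrho$ is confining and $\varrho\le\rho/2$, we apply Lemma \ref{small} with $b=h=\varrho$ to every $e$. After a time $\Delta$ the radius is multiplied by $1-\eta=e^{-\omega\Delta}$. This gives the required decay, with $T$ equal to $\Delta$ plus the time of arrival at $0$.
\end{proof}

\section{Displacement and sweeping estimates}\label{sec3}

The control above gains only $c/R$ in each pass along the sphere. To do better we exploit the factor $1/N$ in \eqref{model}. Its first consequence is that followers who are not pulled by the leader advance at most like the square root of time.

\begin{Lemma}\label{speed}
Let $z_1,\dots,z_N$ be continuous on $[-\bt,T]$ and absolutely continuous on $[0,T]$. Assume that, for every $i$ and a.e.\ $t\ge0$ with $z_i(t)>b$,
\begin{equation}\label{count}
\dot z_i(t)\le\frac rN\,\#\big\{j:\ z_i(t)<z_j(s)\le z_i(t)+2r\ \text{ for some }s\in[t-\bt,t]\big\}.
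\end{equation}
Then, for each $i$, $z_i(0)\le b$ implies $z_i(T)\le b+C_0\sqrt{1+T}$, where $C_0$ depends only on $r$ and $\bt$.
\end{Lemma}
\begin{proof}
Each function $\max\{z_j,b\}$ grows at rate at most $r$ on $[0,T]$, so we may assume $T\ge\Delta$. Put $\eps=(1+T)^{-1/2}$. Call $(t,I,b')$ a \emph{barrier} if $i\in I$, $b'\ge b$, and $z_j\le b'$ on $[t-\bt,t]$ for all $j\in I$. We start from the barrier $(\Delta,\{i\},b+r\Delta)$.

Given a barrier with $\Delta\le t\le T-2\Delta$, let $J$ be the set of $j\notin I$ such that
$$
z_j(s)\le b'+r\Delta+2r\quad\text{for some }s\in[t-\bt,t+\Delta].
$$
Suppose that $|J|\le\eps N$. On $[t,t+\Delta]$ the functions indexed by $I$ do not exceed $b'+r\Delta$. When one of them is maximal in the sense of Lemma \ref{max}, only indices of $J$ are counted in \eqref{count}. Hence $(t+\Delta,I,b'+\eps r\Delta)$ is a barrier.

If instead $|J|>\eps N$, the growth bound shows that $(t+2\Delta,I\cup J,b'+4r\Delta+2r)$ is a barrier. This case occurs at most $1/\eps$ times, because $I$ grows by more than $\eps N$ elements.

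We iterate until $t>T-2\Delta$ and use the growth bound once more. This gives
$$
z_i(T)\le b+3r\Delta+\eps rT+(4r\Delta+2r)/\eps,
$$
which is the claim.
\end{proof}

\begin{Corollary}\label{half}
Let $|e|=1$ and $\langle x_0,e\rangle\le b$ on $[t_0-\bt,t_0+T]$. Then every follower with $\langle x_i(t_0),e\rangle\le b$ satisfies $\langle x_i(t_0+T),e\rangle\le b+C_0\sqrt{1+T}$.
\end{Corollary}
\begin{proof}
The functions $z_j(t)=\langle x_j(t_0+t),e\rangle$ satisfy \eqref{count}.
\end{proof}

From here to Lemma \ref{d3} we assume that $d\ge2$ and $R\ge R_0$, where $R_0$ is a large constant. We also assume that $B_R$ is confining, and that the leader has been in
$$
D:=B_{R-\rho/4}
$$
for a time $\bt$ and stays there. All the motions prescribed below respect this condition. The \emph{mass} of a set at a given time is the fraction of followers lying in it.

Put $\mu:=\rho/(100d)$. Let $B_{R'}$ be confining, with $R-\mu\le R'\le R$. Given a unit vector $e$, we use the depth $g=R'-\langle x,e\rangle$ and the projection $y$ of $x$ on $e^\perp\simeq\RR^n$ as coordinates. We write $(y_i,g_i)$ for the coordinates of $x_i$. Followers have $g\ge0$, while $g\ge\mu$ on $D$. Therefore
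\begin{equation}\label{decay}
\dot g_i\ge-g_i\qquad\text{whenever }g_i\le\mu .
\end{equation}
Let $0<h\le\mu$ be such that $\ell:=\sqrt{2Rh}\ge1$. We consider the \emph{cap}
$$
\mathcal C(e,h):=B_{R'}\cap\{g<h\}\subset B(R'e,\ell)
$$
and the cube $\Pi:=\{g=\rho/2,\ |y|_\infty\le2\ell\}$ below it. On $\Pi$ we have $|y|^2\le0.08\,R\rho$. The inequality $\sqrt{A^2+|y|^2}\le A+|y|^2/R$, valid for $A\ge R/2$, gives
\begin{equation}\label{Pi}
\Pi\subset D\cap B(-R'e,\,2R'-\rho/3).
\end{equation}

In a \emph{sweep} of the cap, the leader visits the points of $\Pi$ with $y\in\mu\ZZ^n\cap[-\ell-\mu,\ell+\mu]^n$ and rests for a time $\Delta$ at each. The order is defined recursively. The first coordinate runs monotonically through its values. For each value, the other coordinates run through their grid in the same manner, alternately forwards and backwards. Thus consecutive points are joined by an edge of length $\mu$. This is the \emph{active part} of the sweep, and we add a rest of length $\bt$ before and after it. A sweep lasts at most $C\ell^n$, and in any of its subintervals of length $\Delta$ the leader moves by at most $\mu$.

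A follower can avoid a sweeping leader only if it is influenced by someone, as the next lemma shows.

\begin{Lemma}\label{weight}
Let $\eps_0:=\min\{1/4,\mu/(4r),\gamma/2\}$. If follower $i$ stays in $\mathcal C(e,h)$ during the active part of a sweep, then the integral of $\alpha_i+\lambda_i$ over this part is at least $\eps_0$.
\end{Lemma}
\begin{proof}
Suppose not. A \emph{$k$-block} is the time interval in which the leader visits the grid points with given first $k$ coordinates. The $0$-block is the whole active part, and an $n$-block is a single rest.

Consider a $k$-block with $k<n$. By continuity, the $(k+1)$-th coordinates of $y_0$ and $y_i$ agree at some time $t^*$ in it. Let $J$ be a $(k+1)$-block inside it which contains $t^*$, or is adjacent to the edge travelled at $t^*$. Let $J'$ be the smallest interval containing $J$ and $t^*$. Denote by $\zeta$ the $(k+1)$-th coordinate of $y_i$ minus the constant value of that of $y_0$ on $J$. Then $|\zeta(t^*)|\le\mu$, and on $J'$
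$$
|\dot\zeta|\le r\alpha_i+\lambda_i(|\zeta|+2\mu).
$$
Thus $\max_{J'}|\zeta|\le\mu+r\eps_0+\eps_0(\max_{J'}|\zeta|+2\mu)$, which gives $|\zeta|\le3\mu$ on $J$.

After $n$ such steps we find a rest during which $|x_i-x_0|\le\rho/2+3\sqrt n\,\mu\le\rho$. In its last unit of time $\lambda_i\ge\gamma/2\ge\eps_0$, a contradiction.
\end{proof}

Set $\eta_1:=\eps_0e^{-\bt}/8$. We say that the cap is \emph{cut} when $\{g\ge\eta_1h\}$ is confining. This half-space contains $D$, so a cut is permanent. A cap of small mass is cut by one sweep.

\begin{Lemma}\label{light}
Let $\mathcal C(e,h)$ have mass $q$ at time $t_0$. Suppose that the leader performs a sweep starting not before $t_0$ and ending at $t_0+T$. If $qT\le\eps_0/4$, the cap is cut at time $t_0+T$.
\end{Lemma}
\begin{proof}
Let $S$ be the set of followers in the cap at time $t_0$, and put $G=he^{-\bt}/2$. By \eqref{decay}, followers outside $S$ have $g_i\ge2G$ on $[t_0,t_0+\bt]$. From time $t_0+\bt$ we apply Lemma \ref{max} to $z_i=-g_i$, $i\notin S$, with $b=-2G$. At a maximum, only members of $S$ can increase $z_i$, so we may take $v=2Gq$. Hence
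$$
g_i\ge2G(1-qT)\ge G\quad\text{on }[t_0,t_0+T],\qquad i\notin S.
$$

Now let $i\in S$ and $t\ge t_0+\bt$. All the opinions perceived by $i$ have depth at least $G$, except for a part of weight at most $q$. Therefore
$$
\dot g_i\ge\frac G2\big((\alpha_i+\lambda_i-q)_+-q\big)\qquad\text{whenever }g_i\le G/2 .
$$
If $g_i\ge G/2$ at some time of the active part, then $g_i\ge\frac G2(1-qT)$ from that time on. Otherwise Lemma \ref{weight} applies, and $g_i\ge\frac G2(\eps_0-2qT)$ after the active part. In both cases $g_i\ge G\eps_0/4=\eta_1h$ during the final rest.
\end{proof}

Without information on the mass we use repeated sweeps.

\begin{Lemma}\label{heavy}
Starting from $\Pi$, the leader can cut $\mathcal C(e,h)$ in time $C\ell^{n+2}$, whatever its mass.
\end{Lemma}
\begin{proof}
Let $o=-R'e$. The ball $B(o,2R')\supset B_{R'}$ is confining. Suppose that $B(o,\varrho)$ is confining, with $2R'-h/2<\varrho\le2R'$, and let the leader perform a sweep.

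Consider $x\in B_{R'}$ with $2R'-h/2<|x-o|\le\varrho$. Since $|x-o|^2\le4R'^2-2R'g(x)$, the point $x$ is in the cap. Put $e'=(x-o)/|x-o|$. Some point of the grid is within distance $h/2+\rho/2+\sqrt n\,\mu\le3\rho/4$ of $o+\varrho e'$. By \eqref{Pi}, Lemma \ref{ball} applies to $e'$.

Consequently, after the sweep, $\varrho$ can be replaced by $\max\{2R'-h/2,\ \varrho-c_1/\varrho\}$. After $\lceil Rh/c_1\rceil\le C\ell^2$ sweeps the ball $B(o,2R'-h/2)$ is confining, and it is contained in $\{g\ge h/2\}$.
\end{proof}

\section{Controllability in time $R^d$}\label{sec4}

Under the standing assumptions of Section \ref{sec3}, we prove the following property.
\begin{itemize}
\item[(S)] Moving in $D$ for a time at most $CR^{n}$, the leader can make $B_{R-c}$ confining.
\end{itemize}
The cases $d=2$, $d\ge4$ and $d=3$ need different strategies.

\begin{Lemma}\label{d2}
Property {\rm(S)} holds for $d=2$, with an open-loop control.
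\end{Lemma}
\begin{proof}
Take $R'=R$ and $h=\mu$. It suffices to find a constant $\kappa\in(0,\mu]$ such that, for each $e$, the leader can make $\{g\ge\kappa\}$ confining by moving in $\Pi$ for a time $C\ell\le C\sqrt R$. Indeed, we then treat in cyclic order $O(\sqrt R)$ equally spaced directions, with angular spacing at most $\sqrt{\kappa/R}$. This takes a time $CR$. Every $x\in B_R$ satisfies $|x|\le\langle x,e\rangle+\kappa/2$ for one of these directions, so $B_{R-\kappa/2}$ becomes confining.

Let $W\ge r$ be a multiple of $\mu$. After an initial rest of length $\bt$, the leader moves on the line $g=\rho/2$ by steps of length $\mu$, separated by rests of length $\Delta$. In the $k$-th \emph{cycle} it goes from $y=(k-3)W$ to $y=(k+3)W$ and back to $y=(k-2)W$. This cycle occupies an interval $[t_k,t_{k+1}]$ of length $T_W$, with $\Delta\le T_W\le CW$. We fix $W$ so large that
\begin{equation}\label{W}
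1+C_0\sqrt{1+3T_W}<W.
\end{equation}
The leader runs through the cycles with $|k|\le\ell/W+3$, in increasing order. This takes a time $C\ell$, and it stays in $\Pi$ if $R_0$ is large. We claim that, for a small constant $\kappa$,
\begin{equation}\label{strip}
\text{during }[t_{k+1},t_{k+3}]\text{ no follower has }|y-kW|\le2W\text{ and }g<\kappa .
\end{equation}

To prove this, shift $y$ and $t$ so that $k=0$ and $t_0=0$. Then $|y_0|\le5W$ on $[-\bt,t_3]$. For either sign put
$$
\psi(t)=\frac{20W}{\rho}e^{2t},\qquad z_j=\pm y_j-\psi g_j .
$$
We check \eqref{count} with $b=-3W$. The derivative $\dot z_j$ equals $-2\psi g_j$ plus the weighted sum of the quantities $\pm y(\xi)-\psi(t)g(\xi)-z_j(t)$. If $z_j(t)>-3W$, this quantity is negative for the leader's opinions. For $\xi=x_l(s)$ within distance $r$ of $x_j(t)$, it is at most $\min\{z_l(s)-z_j(t),\,r+\psi g_j\}$. Hence
$$
\dot z_j\le\frac rN\#\big\{l:\ z_l(s)>z_j(t)\text{ and }|x_l(s)-x_j(t)|\le r\text{ for some }s\in[t-\bt,t]\big\}-\psi g_j .
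$$
If $\psi g_j\ge r$, then $\dot z_j\le0$. Otherwise each counted index has $z_l(s)\le\pm y_j(t)+r\le z_j(t)+2r$. So \eqref{count} holds.

Suppose that follower $i$ violates \eqref{strip} at time $t'$. Put $\kappa'=\kappa e^{3T_W}$, and take $\kappa$ so small that $\kappa'\le\mu$ and $\kappa'\psi(3T_W)\le1$. By \eqref{decay}, $g_i\le\kappa'$ on $[0,t']$. If $\pm y_i\le-3W$ at some time of $[0,t']$, then Lemma \ref{speed} and \eqref{W} give $\pm y_i(t')<-2W$, which is false. Thus $|y_i|<3W$ on $[0,t']$.

It follows that $y_i(t^*)=y_0(t^*)$ at some time $t^*$ of the forward run of cycle $0$. The return run lasts more than one unit of time, so $t^*+1\le t'$. On $[t^*,t^*+1]$ the function $\zeta=y_i-y_0(t^*)$ satisfies $|\dot\zeta|\le r+\gamma(|\zeta|+\mu)$. Hence $|\zeta|\le\mu$ for a time $\theta=\min\{1,\mu/(r+2\gamma\mu)\}$. During this time $\lambda_i\ge\gamma/2$, and so $\dot g_i\ge\gamma\rho/8-\kappa'$. We obtain $\kappa'\ge\theta(\gamma\rho/8-\kappa')$, which fails for small $\kappa$. This proves \eqref{strip}.

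We now show by induction on $k$ that during $[t_{k+2},t_{k+3}]$ no follower has $y\le kW$ and $g<\kappa$. This is clear if $kW<-\ell$, since $g<\kappa$ implies $|y|\le\ell$. Assume it for $k-1$, and put
$$
f_j=(\kappa-g_j)_+\mathbf 1_{\{y_j\le kW\}} .
$$
By \eqref{strip}, these functions are absolutely continuous on $[t_{k+1},t_{k+3}]$. By \eqref{strip} and the inductive assumption, they vanish on $[t_{k+1},t_{k+2}]$. If $f_j(t)>0$, then $y_j(t)<(k-2)W$, so the followers' opinions perceived by $j$ have $y\le kW$. If in addition $f_j(t)$ is maximal in the sense of Lemma \ref{max}, all perceived opinions have depth at least $g_j(t)$, and $\dot f_j(t)\le0$. Hence $f_j=0$ up to time $t_{k+3}$.

When $kW>\ell$, we conclude that $\{g\ge\kappa\}$ is confining.
\end{proof}

For $d\ge3$ we cut the caps of small mass first and treat the others at a finer scale. Divide each facet of $[-1,1]^d$ into $2^{nk}$ equal cubes. The cones over these cubes are the \emph{cells} of generation $k$. Each cell has $2^n$ children. Let $e_Q$ be the unit vector pointing to the centre of the cube defining $Q$. In generation $k$ the vectors $e_Q$ are $c2^{-k}$-separated, and every unit vector of $Q$ is within $\sqrt n\,2^{-k}$ of $e_Q$. Set
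$$
\sigma_k=R4^{-k},\qquad h_k=\frac{d\,\sigma_k}{\eta_1},\qquad \ell_k=\sqrt{2Rh_k}.
$$
Let $k_0$ be the least $k$ with $h_k\le\mu$, and $k_1$ the largest $k$ with $\ell_k\ge R^{1/5}$. Then $c\le\sigma_{k_0}\le\mu$, and $\ell_{k_0}$ is comparable to $\sqrt R$.

For given $R'$ and $k_0\le k\le k_1$, \emph{cutting $Q$} means cutting $\mathcal C(e_Q,h_k)$. These caps have \emph{bounded overlap}: each point lies in at most $C$ of them. Let $K$ denote the intersection of $B_R$ with the half-spaces given by all cuts made so far. It is confining. For $x\in Q\cap B_R$ we have $|x|\le\langle x,e_Q\rangle+n\sigma_k/2$. Hence
\begin{equation}\label{cell}
K\cap Q\subset B_{R'-\sigma_k}\qquad\text{once $Q$ is cut.}
\end{equation}

A \emph{round} of generation $k$ starts from a radius $R'$ and a family $\F$ of cells of generation $k$ such that
\begin{equation}\label{pre}
K\subset B_{R'},\qquad K\setminus B_{R'-\sigma_k}\subset\bigcup_{Q\in\F}Q .
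\end{equation}
It is defined recursively.
\begin{enumerate}
\item \emph{Thinning.} Some cells of $\F$, chosen below, are cut and removed from $\F$.
\item If $k=k_1$, the remaining cells are cut by Lemma \ref{heavy}. If $k<k_1$, we run four successive rounds of generation $k+1$, with radii $R'-j\sigma_{k+1}$, $j=0,1,2,3$. Each starts from the family of all children of the remaining cells.
\end{enumerate}
By \eqref{cell} and downward induction on $k$, each of the four rounds satisfies \eqref{pre}, and a round ends with $K\subset B_{R'-\sigma_k}$.

We run one round of generation $k_0$, with $R'=R$ and all the cells. It makes $B_{R-\sigma_{k_0}}$ confining, and all the radii used lie in $[R-\mu,R]$. It contains
\begin{equation}\label{rounds}
4^{k-k_0}\le CR/\ell_k^2
\end{equation}
rounds of generation $k$. To obtain (S), it remains to choose the thinning so that the total time is at most $CR^n$. Within a round we write $\ell=\ell_k$.

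\begin{Lemma}\label{d4}
Property {\rm(S)} holds for $d\ge4$.
\end{Lemma}
\begin{proof}
By bounded overlap, at any time some cell of $\F$ has a cap of mass at most $C/|\F|$. The leader can reach and sweep it in time $C(R+\ell^n)$. By Lemma \ref{light}, this cuts the cell if $|\F|\ge C_1(R+\ell^n)$, with $C_1$ large. The thinning repeats this step as long as this inequality holds.

Every round then starts with $|\F|\le C(R+\ell^n)$. For the first one this follows from $2^{nk_0}\le C\ell_{k_0}^n$. By \eqref{rounds}, and since $n\ge3$, all thinnings together take a time at most
$$
C\sum_{k=k_0}^{k_1}\frac R{\ell_k^2}(R+\ell_k^n)^2\le C(R^3+R^n)\le CR^n .
$$
The cuts made by Lemma \ref{heavy} take at most
$$
CR^{3/5}\big(R+R^{n/5}\big)\big(R+R^{(n+2)/5}\big)\le CR^{(2n+7)/5}\le CR^n .
$$
This proves (S).
\end{proof}

For $d=3$ we cannot afford a journey of length $R$ for each cut. Moreover, a small cap may gain mass while the leader approaches it. Corollary \ref{half} lets us handle both problems.

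Fix the generation $k_*$ for which $L:=R2^{-k_*}\in[R^{7/9},2R^{7/9})$, and call its cells \emph{patches}. For large $R$ we have $k_*<k_0$, so each cell used in a round lies in one patch. The \emph{base} of a patch $P$ is the point $(R-4L)e_P$. Put $H:=L^2/R\ge R^{5/9}$ and
$$
U_P:=\{x\in B_R:\langle x,e_P\rangle>R-2H\},\qquad V_P:=\{x\in B_R:\langle x,e_P\rangle>R-3H\}.
$$
Since $V_P\subset B(Re_P,\sqrt6L)$, the sets $V_P$ have bounded overlap.

\begin{Lemma}\label{local}
Let $d=3$. There is a constant $\eps_1>0$ with the following property. In a round, let $\G$ be a nonempty family of its cells, contained in a patch $P$. Suppose that the leader has rested at the base of $P$ for a time $\bt$, and that $U_P$ has mass at most $\eps_1|\G|/\ell^2$. Then, in time $C(L+\ell^2)$, the leader can cut a cell of $\G$, return to the base and rest there for a time $\bt$, without leaving $B(Re_P,5L)$.
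\end{Lemma}
\begin{proof}
Let $w=R^{2/5}+\ell$. Then $w\le2\ell^2$, and $4w<H\le L$ for large $R$. Choose a maximal $w$-separated subset of $\{Re_Q:Q\in\G\}$. Split $\G$ into groups $\G_p$, indexed by its points $p$, so that $|Re_Q-p|\le w$ for $Q\in\G_p$. The sets $B(p,4w)\cap B_R$ lie in $U_P$ and have bounded overlap. So there is a point $p=Re$ with $\G_p\ne\emptyset$ such that $B(p,4w)$ has mass at most $C\eps_1|\G_p|/\ell^2$.

The leader goes to $(R-4w)e$, which takes a time $T\le CL$. The base is within $\sqrt2L$ of $(R-4L)e$. Hence, for every unit vector $v\perp e$,
$$
\langle x_0-p,e+v\rangle\le-4w
$$
at both ends of this journey, and therefore along it.

A follower lying in $B(p,2w)$ when the leader arrives has $\langle x_i-p,e+v\rangle>-3w$. Since $7/18<2/5$, we have $\sqrt2\,C_0\sqrt{1+T}<w$ for large $R$. By Corollary \ref{half}, at departure this follower had $\langle x_i-p,e+v\rangle>-4w$ for every $v$. As $\langle x_i-p,e\rangle\le0$, it was then in $B(p,4w)$.

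The caps of the cells in $\G_p$ lie in $B(p,2w)$ and have bounded overlap. Thus, on arrival, one of them has mass at most $C\eps_1/\ell^2$. The leader reaches and sweeps it in time $C(w+\ell^2)\le C\ell^2$. For small $\eps_1$, Lemma \ref{light} shows that it is cut. The leader then returns to the base. Its whole path lies in the convex hull of the base and $B(p,Cw)$, hence in $B(Re_P,5L)$.
\end{proof}

\begin{Lemma}\label{d3}
Property {\rm(S)} holds for $d=3$.
\end{Lemma}
\begin{proof}
In a round of generation $k$ put $m=k-k_0+1$. Then $m\le C\ln R$ and $\ell^2\le CR4^{-m}$. Let $\F_P$ be the set of cells of the current family $\F$ lying in the patch $P$.

Each round receives a list of \emph{special} patches, which is empty for the first round. The thinning enlarges this list, and the enlarged list is given to each of the four subrounds. The other patches are \emph{ordinary}. We will maintain the following bounds at the start of each round:
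\begin{equation}\label{inv}
\sum_{P\text{ ordinary}}|\F_P|\le C\ell^2,\qquad |\F_P|\le C\ell^2\quad\text{for every special }P.
\end{equation}
They hold for the first round, since $4^{k_0}\le C\ell_{k_0}^2$. The thinning has two phases.

\smallskip
\emph{First phase.} The leader goes to any base and rests for a time $\bt$. Call an ordinary patch \emph{good}, at a given time, if $\F_P\neq\emptyset$ and $V_P$ has mass at most $\eps_1|\F_P|/\ell^2$.

Suppose that there are at least $C_2m^6$ good patches, with $C_2$ large. The unit sphere is covered by $Cm^4$ sets of diameter $m^{-2}$, and each point $Re_P$ has at most $C$ others within distance $8L$. So we can select $m^2$ good patches whose points $Re_P$ have mutual distances between $8L$ and $R/m^2$. The leader makes a \emph{tour} of their bases. At each base it rests for a time $\bt$ and applies Lemma \ref{local} once, with $\G=\F_P$. The tour lasts at most
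\begin{equation}\label{tour}
C\big(R+m^2(L+\ell^2)\big)\le CR\ln^2R .
\end{equation}

Let us check the mass assumption of Lemma \ref{local} for a selected patch $P$. When the leader rests at a base or travels between bases, it lies in $B_{R-4L}$. When it works in another selected patch $P'$, it lies in $B(Re_{P'},5L)$. Neither set meets $V_P$. Hence $\langle x_0,e_P\rangle\le R-3H$ from a time $\bt$ before the selection until the work in $P$ begins. For large $R$ we have $C_0\sqrt{1+CR\ln^2R}<H$. By Corollary \ref{half}, every follower lying in $U_P$ when that work begins was in $V_P$ at the time of selection. Since $P$ was good, the assumption holds.

We repeat the tours until, at a time of selection, there are fewer than $C_2m^6$ good patches. These are added to the special ones. The patches which remain ordinary are not good at that time. By the bounded overlap of the sets $V_P$, they contain at most $C\ell^2/\eps_1$ cells of $\F$ in total.

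\smallskip
\emph{Second phase.} The leader visits the base of each special patch $P$, rests for a time $\bt$, and applies Lemma \ref{local} as long as $|\F_P|\ge\ell^2/\eps_1$. The mass assumption is now automatic.

\smallskip
The bounds on the numbers of remaining cells do not depend on the constant in \eqref{inv}. Hence \eqref{inv} holds in all rounds with one constant. Also, the list of a round contains at most $C_2(1^6+\dots+m^6)\le C_2m^7$ patches.

By \eqref{inv} there are at most $C\ell^2/m^2$ tours in a round. With \eqref{tour}, a thinning therefore takes at most
$$
C\Big(\frac{R\ell^2}{m^2}+m^7\big(R+\ell^2L+\ell^4\big)\Big).
$$
By \eqref{rounds}, all thinnings together take at most
$$
C\sum_{m=1}^{k_1-k_0+1}\Big(\frac{R^2}{m^2}+m^7\big(R^{8/5}+R^{16/9}+4^{-m}R^2\big)\Big)\le CR^2 .
$$

Finally, in a round of generation $k_1$ we apply Lemma \ref{heavy} to the remaining cells, one patch after another. Since $\ell$ is now comparable to $R^{1/5}$, this takes at most
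$$
C\ell^2(R+\ell^4)+Cm^7\big(R+\ell^2(L+\ell^4)\big)\le CR\ell^2 .
$$
By \eqref{rounds}, these cuts also take at most $CR^2$ in total.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $d\ge1$, $\gamma,M>0$ and $\bt\ge0$, and let $a,\phi$ be as in the Introduction. There is a constant $C=C(d,r,\gamma,\rho,\bt,M)$ with the following property. For every $N$, every $\bar x\in\RR^d$, every $R\ge1$ and all initial data satisfying \eqref{data}, a piecewise constant admissible control gathers system \eqref{model} at $\bar x$ in time $CR^d$, that is,
$$
\max_{0\le i\le N}|x_i(t)-\bar x|\le e^{-\omega(t-CR^d)}\qquad\text{for all }t\ge CR^d .
$$
The strategy requires no knowledge of the measures $\nu_{ij}^t$. It is open-loop for $d\le2$. For $d\ge3$ it uses the followers' opinions at finitely many times.
\end{Theorem}
\begin{proof}
If $d=1$ or $R\le R_0$, we use Theorem \ref{open}. Otherwise the leader goes to $0$ and rests for a time $\bt$. This takes a time $CR$ and establishes the standing assumptions of Section \ref{sec3}. By Lemmas \ref{d2}, \ref{d4} and \ref{d3}, the confining radius then decreases by $c$ in time $CR^{d-1}$. We repeat this procedure with the new radius. After at most $CR$ repetitions $B_{R_0}$ is confining, and Theorem \ref{open} completes the proof.
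\end{proof}

\section{Optimality of the control time}\label{sec5}

A short-range leader can produce only a bounded total displacement per unit time in a population spread over a lattice. This gives the matching lower bound.

\begin{Theorem}\label{lower}
Assume in addition that $\phi(s)\le C_\phi(1+s)^{-\beta}$ with $\beta>d+1$. There is $c>0$, depending also on $C_\phi$ and $\beta$, with the following property. For every large $R$ there are $N$ and constant initial data satisfying \eqref{data} such that, for every admissible control and every choice of the measures $\nu_{ij}^t$,
$$
\max_{1\le i\le N}|x_i(t)-\bar x|>R/2\qquad\text{for }0\le t<cR^d .
$$
\end{Theorem}
\begin{proof}
In this proof constants may depend on $C_\phi$ and $\beta$. Place the leader at $\bar x=0$, and one follower at each point $p_i\in\ZZ^d$ with $R/2+1\le|p_i|\le R$. Then $N\ge cR^d$. All agents have speed at most $v:=\max\{M,r+\gamma C_\phi\}$.

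Let $\theta_i\in(0,+\infty]$ be the first time at which $|x_i-p_i|=1$, and let $I(t)=\{i:t<\theta_i\}$. A follower $j$ can contribute to $\dot x_i(t)$, for $i\in I(t)$, only if $|p_i-x_j(t)|\le1+r+v\bt$. For each $j$ there are at most $C$ such indices $i$, and each contribution has norm at most $r/N$. The contribution of the leader to $\dot x_i(t)$ has norm at most $C(1+|p_i-x_0(t)|)^{1-\beta}$. Since $\beta-1>d$,
$$
\sum_{i\in I(t)}|\dot x_i(t)|\le Cr+C\sum_{p\in\ZZ^d}(1+|p-x_0(t)|)^{1-\beta}\le C .
$$
If all followers lie in $B_{R/2}$ at time $T$, then $\theta_i\le T$ for every $i$. Therefore
$$
N\le\sum_{i=1}^N\int_0^{\theta_i}|\dot x_i(t)|\,dt\le CT,
$$
which gives $T\ge cR^d$.
\end{proof}

\begin{Remark}{\rm
If the leader waits at the target, as in \cite{COP}, a single follower at distance $R$ needs the time $\int_{R/2}^R(\gamma s\phi(s))^{-1}ds$ to halve its distance. For compactly supported $\phi$ and large $R$ this time is infinite. For $\phi(s)=(1+s^2)^{-\beta/2}$ it has order $R^\beta$, whereas Theorems \ref{main} and \ref{lower} give the optimal order $R^d$ for every $\beta>d+1$. For the choice $d=1$, $\beta=3$ used in the simulations of \cite{PP}, the two orders are $R^3$ and $R$.}
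\end{Remark}

\begin{thebibliography}{99}

\bibitem{CCP} Y.-P. Choi, C. Cicolani and C. Pignotti, Time-delayed opinion dynamics with leader-follower interactions: consensus, stability, and mean-field limits, arXiv:2508.08157.

\bibitem{CCP2} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.

\bibitem{COP} C. Cicolani, B. Ouahab and C. Pignotti, Opinion dynamics under common influencer assumption or leadership control, arXiv:2407.16901.

\bibitem{CP} E. Continelli and C. Pignotti, Consensus for Hegselmann--Krause type models with time variable time delays, \emph{Math. Methods Appl. Sci.} (2023), doi:10.1002/mma.9599.

\bibitem{DMJ1} F. Dietrich, S. Martin and M. Jungers, Opinion dynamics control by leadership with bounded influence, 2016, hal-01408908.

\bibitem{DMJ2} F. Dietrich, S. Martin and M. Jungers, Control via leadership of opinion dynamics with state and time-dependent interactions, \emph{IEEE Trans. Automat. Control} 63 (2018), hal-01581923.

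\bibitem{HL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.

\bibitem{H} J. Haskovec, Direct proof of unconditional asymptotic consensus in the Hegselmann--Krause model with transmission-type delay, arXiv:2010.14071.

\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis, and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002), no.~3.

\bibitem{K} S. Kurz, Optimal control of the convergence time in the Hegselmann--Krause dynamics, arXiv:1411.4814.

\bibitem{PP} A. Paolucci and C. Pignotti, On the control of the Hegselmann--Krause model with leadership and time delay, arXiv:2105.14248.

\bibitem{WCB} S. Wongkaew, M. Caponigro and A. Borz\`i, On the control through leadership of the Hegselmann--Krause opinion formation model, \emph{Math. Models Methods Appl. Sci.} 25 (2015), 565--585.

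\end{thebibliography}
\end{document}
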